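# The Computational Threshold for Fitting Cumulative Exposure Models to Event Times, under Gaussian Exposure and Lattice Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive cumulative exposure distributed lag non-linear models (ACE-DLNMs) estimate lag weights and an exposure-response curve together. We ask when a fast method can match an analysis that is given the true weights. We consider Poisson event times on $[0,T]$, driven by a stationary Gaussian exposure with a known, positive, rational spectral density. The weights form a spline with $d$ coefficients. The curve has known Hölder smoothness $\beta\ge 3/2$ and arbitrary shape, and the unknown time trend is bounded and non-random. We construct a polynomial-time estimator from pairs of nearby events. Up to logarithms, it attains the known-weights rate $T^{-\beta/(2\beta+1)}$ whenever the standard deviation of the relative risk exceeds $(d\log T)^{C}T^{-\beta/(4\beta+1)}$. We then show that the exponent in this threshold is exact under the learning with errors assumption. For any larger exponent, with $d$ an arbitrarily small power of $T$, some associations can be neither estimated nor detected in polynomial time. For twice differentiable curves, the best worst-case rate exponent is therefore $2/9$ in polynomial time, compared with $2/5$ for exhaustive search.

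## 1 Introduction

The health effects of air pollution can be delayed and non-linear, and they are usually small. A generalized additive model (GAM) handles the non-linearity, but the analyst must first decide how past exposures are to be averaged. The ACE-DLNM (Wilson et al., 2022) avoids this choice. It applies an unknown curve, the adaptive cumulative exposure-response function (ACERF), to an average with unknown weights, the adaptive cumulative exposure (ACE).

Pan et al. (2025) made this model practical for long series of counts, and Pan et al. (2026) extended their method to pollutant mixtures. In simulations, the fitted ACE-DLNM is nearly as accurate as a GAM supplied with the correct weights. However, the method applies Newton steps to a non-concave profile likelihood and has no global guarantee. This raises the question of when speed and accuracy can be had together.

The ACE-DLNM is a single-index model. Such models admit the one-dimensional minimax rate through a search of exponential size (Gaïffas and Lecué, 2007). Fast methods need a condition on the curve, such as a non-zero average derivative or a form of monotonicity (Hristache et al., 2001; Lanteri et al., 2022), or else a sample size whose exponent depends on the curve (Damian et al., 2024). Some restriction is unavoidable with independent observations, because learning an oscillating curve is as hard as worst-case lattice problems (Bruna et al., 2021; Song et al., 2021).

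A time series has additional structure, since nearby events share most of their exposure history. With exact event times, the ACE-DLNM is the linear-nonlinear-Poisson model of neuroscience, whose usual moment estimators fail for some curves (Paninski, 2003). Pairs of events were used in that field by de Ruyter van Steveninck and Bialek (1988) and Krumin et al. (2010). Bshouty et al. (2005) showed that correlated inputs can help in learning Boolean functions. To our knowledge, no earlier work determines the rate attainable in polynomial time from such a series.

In this paper, we determine that rate for Gaussian exposure, under the Conditions of Section 2. Up to powers of $\log T$ and of the spline dimension, we show that:

1. an explicit polynomial-time estimator attains the known-weights rate $T^{-\beta/(2\beta+1)}$ for every association stronger than $T^{-\beta/(4\beta+1)}$, whatever its shape;
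2. its error is always at most $T^{-\beta/(4\beta+1)}$;
3. under the learning with errors assumption, no polynomial-time method improves the exponent $\beta/(4\beta+1)$, for estimation or for detection.

The lower bound covers all polynomial-time methods, including those that use the full dependence between overlapping exposure windows.

## 2 Adaptive Cumulative Exposure Model for Event Times

We observe an exposure $X$ on $[-L,T]$ and event times, such as hospital admissions, in $[0,T]$. Given $X$, the events form a Poisson process with intensity
$$
\mu(t)=\exp\left[f\{E(t)\}+h(t)\right],\qquad E(t)=\int_0^L w(l)X(t-l)\,dl. \tag{1}
$$
We assume the following Conditions.

**(a)** $X$ is a centred stationary Gaussian process with a known, strictly positive, rational spectral density. The Ornstein–Uhlenbeck process is an example.

**(b)** With $\Delta=L/d$, the weight $w$ lies in the span $\mathcal W_d$ of $(j\Delta-l)_+^3$, $j=1,\dots,d$. These are the cubic splines on equally spaced knots that taper smoothly to zero at $L$. Also $\int_0^L w^2=1$ and $\int_0^L w>0$.

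**(c)** The Hölder norm $\|f\|_{C^\beta(\mathbb R)}$, which includes the supremum norm, is at most $R$. Here $\beta\ge3/2$ and $R$ are known. The trend $h$ is an unknown non-random measurable function with $|h|\le R$.

Positive constants $c,C$ depend only on $L,\beta,R$ and the law of $X$, and may change from line to line. We write $\ell=\log T$.

### 2.1 Relative Risk

The target is the relative risk of an exposure history,
$$
\mathrm{RR}=e^{f\{E(0)\}}\big/\,\mathbb E\, e^{f\{E(0)\}}.
$$
Let $\|\cdot\|$ be the root mean square over a new exposure history. The error of an estimator is $\|\widehat{\mathrm{RR}}-\mathrm{RR}\|$. The *strength* of the association is $\sigma=\|\mathrm{RR}-1\|$.

### 2.2 Reparameterization

Integrate $X$ against a basis of $\mathcal W_d$ and whiten the result. This gives an observed stationary process $Z(t)\sim\mathcal N(0,I_d)$. Then
$$
\mu(t)=\mu_0(t)\,m\{u^\top Z(t)\},\qquad \mathrm{RR}=m\{u^\top Z(0)\},
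$$
where $u$ is a unit vector, and $m$ and the non-random $\mu_0$ take values in $[e^{-2R},e^{2R}]$. Since $\operatorname{Var}E(0)\le C$, we have $\|m\|_{C^\beta}\le C$.

Let $\Gamma_\tau$ be the covariance matrix of $(Z(0),Z(\tau))$. The following Proposition is proved in Web Appendix A.

**Proposition 1.** *There is a constant $C_0$ such that $B=C_0d^{C_0}\ell^2$ satisfies $B\ge\max(d,\ell^2)$ and, for $0<\tau\le1/B$,*
$$
\Gamma_\tau\succeq(\tau/B)^2I_{2d},\qquad \operatorname{Cov}\{Z(\tau)-Z(0)\}\preceq(B\tau)^2I_d .
$$

### 2.3 Computation

Polynomial time means time polynomial in $d$ and $T$, including evaluation of the fit at a new history. Randomization is allowed. The exposure is supplied on a grid of inverse-polynomial mesh, and numbers have polynomially many bits. The fixed constants of the model are taken to be efficiently computable. Rounding errors can be made smaller than any prescribed inverse polynomial, and we suppress them, as is customary.

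## 3 Estimation

Let $t_j=j\ell^2$. Block $j$ consists of the events in $[t_j,t_j+2]$ and the exposure on $[t_j-L,t_j+2]$. Divide the blocks into $\lceil\ell\rceil$ batches of $n\asymp T/\ell^3$ blocks. Each successive step below uses a fresh batch. For a given batch, define
$$
\mathbb P_n\varphi=\frac1n\sum_j\ \sum_{\text{events }t\in[t_j,t_j+1]}\varphi\{Z(t)\}.
$$

### 3.1 An Identity for Pairs of Events

Let $\phi_\tau$ be the density of $(Z(0),Z(\tau))$. For a scale $b>0$ and $v\in\mathbb R^d$, define
$$
\omega(x,y)=\exp\left[-\frac{\{v^\top(x-y)\}^2}{2b^2}\right],\qquad
\Psi_{\tau,v}=\frac{\nabla_x\nabla_y^\top(\omega\phi_\tau)}{\phi_\tau}.
$$
Integrating by parts twice, as in Price (1958), gives for $(x,y)\sim\phi_\tau$
$$
\mathbb E\{m(u^\top x)m(u^\top y)\Psi_{\tau,v}(x,y)\}
=\mathbb E\{m'(u^\top x)m'(u^\top y)\omega(x,y)\}\;uu^\top . \tag{2}
$$
The right side has rank at most one. Its coefficient behaves like a mean square when the two ACEs are close, so rising and falling parts of the ACERF do not cancel. The empirical version is
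$$
\widehat M(v,\tau)=\frac1n\sum_j\sum_{(t,t')}\Psi_{t'-t,\,v}\{Z(t),Z(t')\},
$$
summed over pairs of events with $t\in[t_j,t_j+1]$ and $t'-t\in[\tau,2\tau]$.

### 3.2 Algorithm

Let $b_n=n^{-1/(4\beta+1)}$. The first two stages are run for each scale $b\in\{b_n,2b_n,4b_n,\dots\}$ with $b\le B^{-3}$. Different scales share batches. If a denominator vanishes, the step returns an arbitrary admissible value.

**Pair stage.** Let $v$ be the leading left singular vector of $\widehat M(0,b/(2B))$. For $\tau=Bb,2Bb,4Bb,\dots$, while $\tau\le B^{-2}$, replace $v$ by $\widehat M(v,\tau)v$ normalized to unit length.

Each update identifies pairs that are further apart in time but still have nearly equal ACEs. Alternating between localization and estimation in this way is in the spirit of Hristache et al. (2001).

**Polishing stage.** Let $H_k$ be the orthonormal Hermite polynomials. A polishing step of degree $K$ computes from one batch
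$$
\hat c_k=\sqrt{k+1}\;\mathbb P_nH_{k+1}(v^\top z),\qquad \psi=\sum_{k<K}\hat c_kH_k .
$$
It then replaces $v$ by $\mathbb P_n\{z\psi(v^\top z)-v\psi'(v^\top z)\}$, computed from another batch and normalized. Apply one step with $K_1=\lceil\ell/b^2\rceil$ and then one with $K_2=\lfloor n^{2/(2\beta+1)}\rfloor$. Add both outputs to a list $\mathcal V$, which also contains one arbitrary unit vector.

**GAM stage.** For each $v\in\mathcal V$, fit a curve $\hat m_v$ to the fixed cumulative exposure $v^\top Z$, using the kernel smoother in Web Appendix C.2. Let $\widehat{\mathrm{RR}}$ be the function $F(z)=\hat m_v(v^\top z)$ that minimizes $\|F\|^2-2\,\mathbb P_nF/\mathbb P_n1$ on a last batch.

### 3.3 Accuracy

**Theorem 1.** *Assume Conditions (a)–(c). The estimator runs in polynomial time. There is a constant $C_1$ such that, with*
$$
\sigma_*=(d\log T)^{C_1}\,T^{-\beta/(4\beta+1)},
$$
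*the following hold with probability tending to one as $T\to\infty$, uniformly in $d,f,w,h$:*

*(i) $\|\widehat{\mathrm{RR}}-\mathrm{RR}\|\le\sigma_*$;*

*(ii) if $\sigma\ge\sigma_*$ or $\sigma=0$, then $\|\widehat{\mathrm{RR}}-\mathrm{RR}\|\le(\log T)^3\,T^{-\beta/(2\beta+1)}$.*

The proof is in Web Appendices B and C. It follows that rejecting when $\|\widehat{\mathrm{RR}}-1\|>\sigma_*/2$ is a consistent test of $\sigma=0$ against $\sigma\ge\sigma_*$.

The bound in (ii) does not involve $d$, and its exponent is optimal even when $w$ and $h$ are known. Indeed, the Kullback–Leibler divergence between two curves is at most $CT\|f\{E(0)\}-\tilde f\{E(0)\}\|^2$, so the usual regression lower bound applies (Tsybakov, 2009, Section 2.6).

With unlimited computation, no condition on the strength is needed.

**Proposition 2.** *Assume Conditions (a)–(c), and apply the GAM stage to a minimal $T^{-1}$-net of the unit sphere. With probability tending to one uniformly, the error is at most $(\log T)^3\{T^{-\beta/(2\beta+1)}+(d/T)^{1/2}\}$.*

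## 4 Computational Limit

We use the learning with errors (LWE) assumption with binary secrets.

**Assumption LWE.** Fix any $\gamma\ge3$. Let $P$ be the least prime above $k^\gamma$, and let $s$ be uniform on $\{0,1\}^k$. A sample is $(a,\ a^\top s+e \bmod P)$, where $a$ is uniform on $\mathbb Z_P^k$ and $e$ is a discrete Gaussian of width $k^2$. No randomized polynomial-time algorithm distinguishes polynomially many independent samples from uniform ones with advantage bounded away from zero as $k\to\infty$.

This holds if the shortest vector length of a worst-case lattice cannot be approximated within any polynomial factor in quantum polynomial time (Regev, 2009; Brakerski et al., 2013; Micciancio, 2018).

**Theorem 2.** *Assume LWE and Condition (a). Fix $\alpha>\beta/(4\beta+1)$ and $\epsilon>0$. There is a sequence $T\to\infty$, with $d\le T^\epsilon$, and there are families $\mathcal F_T$ of models satisfying Conditions (b) and (c), with*
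$$
h=0,\qquad w\ge0,\qquad \|w''\|_\infty\le C,\qquad \sigma\asymp T^{-\alpha},
$$
*such that no polynomial-time procedure does either of the following for all large $T$ in the sequence:*

*(i) test $f=h=0$ against $\mathcal F_T$ with both error probabilities at most $1/4$;*

*(ii) achieve $\|\widehat{\mathrm{RR}}-\mathrm{RR}\|\le\sigma/2$ with probability at least $3/4$ throughout $\mathcal F_T$.*

The proof is in Web Appendix D. Its main difficulty is that LWE samples are independent, while the exposure windows overlap. We embed samples only at a sparse random set of times, and discard the times whose windows are nearly linearly dependent. We then show that, below the threshold, the discarding is statistically invisible.

**Corollary 1.** *Assume LWE and Conditions (a)–(c). Call $\alpha$ attainable if, for some $C$, an estimator has error at most $Cd^CT^{-\alpha}$ with probability at least $3/4$, uniformly over the model. The supremum of attainable exponents is $\beta/(2\beta+1)$ over all estimators, and $\beta/(4\beta+1)$ over polynomial-time estimators.*

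*Proof.* Section 3.3 gives everything except the upper limit for polynomial time. Suppose $\alpha'>\beta/(4\beta+1)$ is attainable in polynomial time. Choose $\alpha$ strictly between these two numbers and $\epsilon<(\alpha'-\alpha)/C$. The error on $\mathcal F_T$ is then $o(\sigma)$, contradicting Theorem 2(ii). ∎

**Remark 1.** Event times are essential to Theorem 1. Suppose we observe only one negative binomial count, with mean $\mu(t)$, at each integer $t$. Then Theorem 2(ii) holds for every $\alpha>0$; see Web Appendix D.4. This is in essence the hardness result of Song et al. (2021), and we record it only for comparison.

## 5 Discussion

In the setting studied here, the computational price of estimating the lag weights depends on the strength of the association. Above $T^{-\beta/(4\beta+1)}$, a fast method matches the GAM with known weights for every shape of ACERF. Below it, under LWE, fast methods miss some associations that exhaustive search estimates accurately. The hard examples have non-negative weights of bounded curvature, so such constraints on $w$ do not remove the barrier.

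The exponent has a simple heuristic explanation. A feature of width $b$ in the ACERF has height about $b^\beta$, and changes the pair intensity by about $b^{2\beta}$. About $Tb$ pairs are close enough in time to resolve it. Balancing $b^{2\beta}$ against $(Tb)^{-1/2}$ gives $b=T^{-1/(4\beta+1)}$.

The results are asymptotic. We have not optimized the power of $d$ or studied finite-sample performance. The exposure law is Gaussian and known, and the trend does not depend on the exposure. Non-Gaussian exposure, correlated covariates such as temperature, and coarsely recorded event times remain open.

## Web Appendix A: Preliminaries

Throughout the Appendices $T$ is large, so $B$ exceeds any given constant. For functions on $\mathbb R$, $\|\cdot\|$ is the $L^2$ norm under the standard normal density $\phi$.

### A.1 Overlapping Windows

By Condition (a), the spectral density at frequency $\xi$ lies between two constant multiples of $(1+\xi^2)^{-p}$, for some integer $p\ge1$.

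**Lemma A.1.** *Let $\psi$ be bounded with compact support, let $\mathcal K\subset\mathbb R$ be finite, and let $0<\eta\le\Delta/4$. Write $I_x=(x-\Delta/4,x+\Delta/4)$ for $x\in\mathcal K$. Suppose that $\psi^{(4)}=\sum_xj_x\delta_x$ as a distribution on $\bigcup_x I_x$. Suppose also that each $I_x$ contains at most one other point of $\mathcal K$, at distance at least $\eta$ from $x$. Then*
$$
\operatorname{Var}\int\psi X\ \ge\ c\,\eta^2d^{-2p-6}\sum_xj_x^2 .
$$

*Proof.* Fix a smooth $\chi_0$ supported in $(-1/4,1/4)$ with $\chi_0(0)=1$. Let $\chi_x(t)=\chi_0\{(t-x)/\Delta\}$, multiplied by $(t-x')/(x-x')$ if $I_x$ contains another point $x'\in\mathcal K$. Then $\chi_x$ is one at $x$ and zero on the rest of $\mathcal K$. Its derivatives of orders $4,\dots,p+4$ are bounded by $Cd^{p+3}/\eta$.

No point lies in more than four of the $I_x$. Thus, with $\chi=\sum_x j_x\chi_x$ and Sobolev norms,
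$$
\sum_x j_x^2=\int\psi\chi^{(4)}\le\|\psi\|_{H^{-p}}\|\chi^{(4)}\|_{H^p}
\le C\Big(\operatorname{Var}\int\psi X\Big)^{1/2}\frac{d^{p+3}}{\eta}\Big(\sum_x j_x^2\Big)^{1/2}.\qquad∎
$$

*Proof of Proposition 1.* Take $w,\tilde w\in\mathcal W_d$, not necessarily normalized, with ACEs $E,\tilde E$. Extend both by zero outside $[0,L]$. For $\tau\le\Delta/4$, apply Lemma A.1 to $\psi(t)=w(-t)+\tilde w(\tau-t)$, with $\eta=\tau$ and $\mathcal K=\{-j\Delta,\ \tau-j\Delta:1\le j\le d\}$.

The intervals $I_x$ avoid the jumps at $0$ and $\tau$, and the $j_x$ are six times the coefficients in Condition (b). Hence
$$
\operatorname{Var}\{E(0)+\tilde E(\tau)\}\ge c\tau^2d^{-C}\int(w^2+\tilde w^2).
$$
Since $\operatorname{Var}E(0)\le C\int w^2$, and likewise for $\tilde w$, the first claim follows.

Taking $\tilde w=0$ and $\tau=\Delta/4$ gives $\int w^2\le Cd^C\operatorname{Var}E(0)$. Since $p\ge1$, Plancherel's theorem gives $\operatorname{Var}\{E(\tau)-E(0)\}\le C\tau^2\int w^2$. These two bounds give the second claim. ∎

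### A.2 Blocks and Moments

The exposure is a linear function of a stationary vector Ornstein–Uhlenbeck process. It is therefore absolutely regular with exponentially decaying coefficients (Masuda, 2004). So the blocks are within total variation $CTe^{-c\ell^2}$ of independent blocks, and we treat them as independent.

Consider a sum over the events, or the distinct pairs of events, in a block containing $N$ events. By Cauchy–Schwarz, its square is at most $N^2$ times the sum of squares. The intensity is bounded, so the Mecke formula (Last and Penrose, 2017, Chapter 4), applied given $X$, yields
$$
\operatorname{Var}\mathbb P_n\varphi\le\frac{C\|\varphi\|^2}{n},\qquad
\operatorname{Var}\{e^\top\widehat M(v,\tau)e'\}\le\frac Cn\int_\tau^{2\tau}\mathbb E(e^\top\Psi_{\tau',v}e')^2\,d\tau' \tag{S.1}
$$
for fixed $v,e,e'$. Also $\mathbb E\,\mathbb P_n\varphi=\bar\mu\langle\varphi,\mathrm{RR}\rangle$, where $\bar\mu\in[c,C]$ is the batch average of $\mu_0$.

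### A.3 Hermite Coefficients

Write $m'=\sum_{k\ge0}c_kH_k$, so that $m=1+\sum_k c_kH_{k+1}/\sqrt{k+1}$. Define
$$
G(b)=\sum_kc_k^2(1-b^2)^k,\qquad \rho_n=b_n^\beta,\qquad \varepsilon_n=n^{-\beta/(2\beta+1)}.
$$
We have
$$
\sum_{k\ge K}c_k^2\le CK^{1-\beta}. \tag{S.2}
$$
To see this, let $j=\lceil\beta\rceil-1$ and let $g_k$ be the Hermite coefficients of $g=m^{(j)}$. For standard normals $W,W'$ with correlation $1-1/K$,
$$
2\sum_kg_k^2\{1-(1-1/K)^k\}=\mathbb E\{g(W)-g(W')\}^2\le CK^{j-\beta}.
$$
Thus $\sum_{k\ge K}g_k^2\le CK^{j-\beta}$, and (S.2) follows from $g_k^2\ge k^{j-1}c_{k+j-1}^2$.

Call a scale $b$ used by the algorithm *visible* if $b^2G(2b)\ge B^{10}\rho_n^2$. Since $(nb_n)^{1/2}=\rho_n^{-2}$, a visible scale satisfies
$$
n^{1/2}b^{5/2}G(2b)\ge B^{10}. \tag{S.3}
$$

**Lemma A.2.** *If $\sigma\ge B^{9\beta}\rho_n$, then $b_n\le B^{-8}$ and some scale is visible.*

*Proof.* The first claim follows from $\sigma\le C$. The set of scales is therefore non-empty, and its largest element $\bar b$ exceeds $B^{-3}/2$.

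Suppose no scale is visible. Then every scale satisfies
$$
\sum_{k<b^{-2}}c_k^2\le CG(2b)\le CB^{10}\rho_n^2b^{-2}.
$$
Split $\sigma^2=\sum_kc_k^2/(k+1)$ into ranges. The range $k<\bar b^{-2}$ contributes at most $CB^{16}\rho_n^2$. There are at most $\ell$ ranges $b^{-2}/4\le k<b^{-2}$, each contributing at most $CB^{10}\rho_n^2$. By (S.2), the range $k\ge b_n^{-2}$ contributes at most $C\rho_n^2$. Hence $\sigma\le CB^8\rho_n$, a contradiction. ∎

## Web Appendix B: The Pair Stage

### B.1 Positivity

The weight $\omega$ uses an estimated direction, so the two weighted ACEs have slightly different variances. We first show that the coefficient in (2) remains positive.

**Lemma B.1.** *Let $0<b\le1/B$. Let $(A,V)$ be centred Gaussian with*
$$
1-1/B\le\operatorname{Var}A\le1,\qquad b/2\le\operatorname{sd}V\le2b,\qquad|\operatorname{Cov}(A,V)|\le2b/B .
$$
*Then $\mathbb E\{m'(A+V/2)\,m'(A-V/2)\}\ge G(2b)/2-T^{-2}$.*

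*Proof.* Let $\nu^2$ be the smaller eigenvalue of the covariance of $(A+V/2,A-V/2)$. This pair has the law of $(\lambda_0W+\nu W_0,\ \lambda_1W+\nu W_1)$, where $W,W_0,W_1$ are independent standard normals and $\bar\lambda=(\lambda_0+\lambda_1)/2\ge0$. Then
$$
\operatorname{Var}A=\bar\lambda^2+\nu^2/2,\quad \operatorname{Var}V=(\lambda_0-\lambda_1)^2+2\nu^2,\quad\operatorname{Cov}(A,V)=\bar\lambda(\lambda_0-\lambda_1).
$$
These give, in turn, $\nu\le2b$, $\bar\lambda=1+O(1/B)$, $|\lambda_0-\lambda_1|\le3b/B$ and $\nu\ge b/3$.

Put $g(x)=\mathbb E\,m'(\sqrt{1-\nu^2}\,x+\nu W_0)$ and $\theta_i=\lambda_i/\sqrt{1-\nu^2}$. The required expectation is $\mathbb E\{g(\theta_0W)g(\theta_1W)\}$. We have $\|g\|^2=G(\nu)\ge G(2b)$, $\|g\|_\infty\le C$ and $\|g'\|_\infty\le C/b$. Splitting the sum at $k=4\ell/\nu^2$ gives
$$
\|g'\|^2=\sum_kkc_k^2(1-\nu^2)^k\le C\ell b^{-2}\{G(\nu)+T^{-4}\}.
$$

Recall that $B\ge\ell^2$. For $\theta=1+O(1/B)$, the density of $\theta W$ is $\{1+o(1)\}\phi$ on $|x|\le3\sqrt\ell$. Also $\mathbb E\{(1+W^2);\,|\theta W|>3\sqrt\ell\}\le T^{-4}$. Therefore
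$$
\mathbb E\,g(\theta_iW)^2\ge\{1-o(1)\}G(\nu)-CT^{-4}.
$$
With the supremum taken between $\theta_0$ and $\theta_1$, we also obtain
$$
\mathbb E\{g(\theta_0W)-g(\theta_1W)\}^2\le|\theta_0-\theta_1|^2\sup_\theta\mathbb E\{W^2g'(\theta W)^2\}\le C\ell^2B^{-2}\{G(\nu)+T^{-4}\}.
$$
The identity $2xy=x^2+y^2-(x-y)^2$ completes the proof. ∎

### B.2 Convergence

**Lemma B.2.** *At a visible scale $b$, with probability $1-o(1)$, the pair stage returns $v$ with $\min_\pm|v\pm u|\le b/B$.*

*Proof.* Write $G=G(2b)$. For a lag $\tau'\in[\tau,2\tau]$, let $\Omega=\Gamma_{\tau'}^{-1}$, with upper right block $\Omega_{01}$. Put $(\zeta_0,\zeta_1)=\Omega(x,y)$ and $U=v^\top(x-y)$. Differentiation gives
$$
\Psi_{\tau',v}=\omega\left\{(\zeta_0+vU/b^2)(\zeta_1-vU/b^2)^\top-\Omega_{01}+vv^\top/b^2\right\}. \tag{S.4}
$$
By Proposition 1, $\operatorname{Cov}\zeta=\Omega\preceq(B/\tau)^2I$. By (2), $\mathbb E\widehat M=\gamma uu^\top$ for a scalar $\gamma$.

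*Initial step.* Here $v=0$ and $\tau=b/(2B)$. The correlation $r$ of $u^\top x$ and $u^\top y$ is at least $1-b^2/2$. The coefficient in (2) is $\sum_k c_k^2r^k\ge G$, so $\gamma\ge c\tau G$. By (S.1), (S.4) and (S.3),
$$
\big(\mathbb E\|\widehat M/\gamma-uu^\top\|_F^2\big)^{1/2}\le \frac{CdB^2}{\tau^{5/2}n^{1/2}G}\le CB^{-9/2}.
$$
With probability $1-C/B$, the leading singular vector is thus within $CB^{-4}\le B^{-3}/2$ of $\pm u$. Replacing $(u,m)$ by $(-u,m(-\,\cdot))$ if necessary, we take the sign to be positive.

*Updates.* Let $Bb\le\tau\le B^{-2}$. Condition on the earlier batches, and suppose that
$$
|v-u|\le b/(2B^2\tau). \tag{S.5}
$$
The initial step provides this for $\tau=Bb$.

Proposition 1 gives $b\le\tau/B\le\operatorname{sd}U\le2B\tau$. Hence
$$
b/(3B\tau)\le\mathbb E\omega=b\,(b^2+\operatorname{Var}U)^{-1/2}\le Bb/\tau .
$$
Let a star denote the law with density $\omega\phi_{\tau'}/\mathbb E\omega$. It is centred Gaussian, and for linear functions $\xi,\xi'$ of $(x,y)$,
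$$
\operatorname{Cov}^*(\xi,\xi')=\operatorname{Cov}(\xi,\xi')-\frac{\operatorname{Cov}(\xi,U)\operatorname{Cov}(\xi',U)}{b^2+\operatorname{Var}U}.
$$
In particular, no variance increases, and $b^2/2\le\operatorname{Var}^*U\le b^2$.

Put $A=u^\top(x+y)/2$ and $V=u^\top(x-y)$. Stationarity gives $\operatorname{Cov}(A,V)=0$, and (S.5) gives $\operatorname{sd}(U-V)\le b/B$. Thus $|\operatorname{Cov}(A,U)|\le b/B$, and
$$
b/2\le\operatorname{sd}^*V\le2b,\qquad|\operatorname{Cov}^*(A,V)|\le2b/B,\qquad1\ge\operatorname{Var}^*A\ge1-B^2\tau^2-B^{-2}.
$$
Lemma B.1 therefore applies to the starred law. Since $G\ge T^{-1/2}$ by (S.3), it gives $\gamma\ge cbG/B$.

For a unit vector $e$, use (S.4) with $\omega^2\le\omega$ and $B/\tau\le1/b$. Gaussian moments under the starred law give
$$
\mathbb E(e^\top\Psi_{\tau',v}v)^2\le C\,\frac{Bb}{\tau}\,\frac1{b^2}\Big(\frac B\tau+\frac{|e^\top v|}{b}\Big)^2 .
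$$
By (S.1) and (S.3),
$$
\operatorname{sd}(e^\top\widehat Mv/\gamma)\le CB^{-17/2}\,(Bb/\tau+|e^\top v|).
$$

Write $\widehat Mv/\gamma=(u^\top v)u+e_\parallel v+e_\perp$ with $e_\perp\perp v$. Since $d\le B$, Chebyshev's inequality gives $|e_\parallel|\le B^{-6}$ and $|e_\perp|\le B^{-6}b/\tau$ with probability $1-C/B^2$. Now
$$
\widehat Mv/\gamma=(u^\top v+e_\parallel)u+e_\parallel(v-u)+e_\perp ,
$$
and $u^\top v+e_\parallel\ge1/2$. The normalized vector is therefore within $8B^{-6}b/\tau$ of $u$. This implies (S.5) at $2\tau$.

At the last update $\tau>B^{-2}/2$, so the final error is at most $b/B$. There are at most $\ell$ updates, so the total failure probability is $o(1)$. ∎

## Web Appendix C: The Polishing and GAM Stages

For a unit vector $v$, let $m_v(x)=\mathbb E(\mathrm{RR}\mid v^\top Z=x)$ and $\mathcal A(v)=\|m_v(v^\top Z)-\mathrm{RR}\|$. With $r=u^\top v$,
$$
\mathcal A(v)^2=\sum_k\frac{c_k^2}{k+1}(1-r^{2k+2})\le\min\Big(\sigma^2,\ |u-v|^2\sum_kc_k^2\Big). \tag{S.6}
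$$

### C.1 Polishing

**Lemma C.1.** *Let $|v-u|\le K^{-1/2}$ and $S=\sum_{k<K}c_k^2$. Suppose that*
$$
\delta=\{K/(nS)\}^{1/2}+K^{3/2}/(nS)\le B^{-2}.
$$
*With probability $1-C/B$, a polishing step of degree $K$ returns a vector within $B^2\delta K^{-1/2}$ of $u$.*

*Proof.* Let $\bar\mu,\bar\mu'$ be the two batch averages of $\mu_0$. We have $r\ge1-1/(2K)$ and $\mathbb E\hat c_k=\bar\mu c_kr^{k+1}$. Given the first batch, Gaussian integration by parts shows that the unnormalized output has mean $\gamma u$, where $\gamma=\bar\mu'\sum_{k<K}\hat c_kc_kr^k$. Using (S.1),
$$
\mathbb E\gamma\ge cS,\qquad\operatorname{Var}\gamma\le CKS/n,\qquad\mathbb E\|\psi\|^2\le C(S+K^2/n).
$$

Write the output as $\gamma u+e_\parallel v+e_\perp$ with $e_\perp\perp v$. Since $xH_k-H_k'=\sqrt{k+1}\,H_{k+1}$, (S.1) gives
$$
\mathbb Ee_\parallel^2\le \frac{CK}{n}\mathbb E\|\psi\|^2\le C\delta^2S^2,\qquad
\mathbb E|e_\perp|^2\le \frac{Cd}{n}\mathbb E\|\psi\|^2\le \frac{Cd\,\delta^2S^2}{K}.
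$$
With probability $1-C/B$, each of $|\gamma-\mathbb E\gamma|$, $|e_\parallel|$ and $K^{1/2}|e_\perp|$ is at most $B\delta S$. Normalizing as in Lemma B.2 gives an error of at most $CB\delta K^{-1/2}$. ∎

**Lemma C.2.** *If $\sigma\ge B^{9\beta}\rho_n$, then $\min_{v\in\mathcal V}\mathcal A(v)\le C\varepsilon_n$ with probability $1-o(1)$.*

*Proof.* Fix a visible scale $b$, which exists by Lemma A.2. We have $K_1\le B/b^2$, so Lemma B.2 supplies $|v-u|\le K_1^{-1/2}$.

For $K=K_1$ we have $G(2b)\le S+CT^{-4}$, and visibility gives $S\ge B^8K_1\rho_n^2$. Also $n\rho_n^2\ge n^{1/2}$ and $K_1\le Bn^{1/2}$. Hence $\delta\le2B^{-4}n^{-1/4}$. By Lemma C.1 and $b\le B^{-3}$, the first output satisfies
$$
|v_1-u|\le B^{-3}n^{-1/4}\le B^{-3}K_2^{-1/2}.
$$
The last inequality uses $\beta\ge3/2$.

Now take $K=K_2$, and redefine $S$ and $\delta$ accordingly. Then $K^{1/2}/n\le\varepsilon_n^2$, and (S.2) gives $\sum_kc_k^2\le S+CK\varepsilon_n^2$.

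If $S\le B^5K\varepsilon_n^2$, then (S.6) gives $\mathcal A(v_1)\le C\varepsilon_n$. Otherwise $\delta\le2B^{-5/2}$, and Lemma C.1 applies again. The second output satisfies
$$
\mathcal A(v_2)^2\le \frac{CB^4\delta^2S}{K}\le CB^4\Big(\frac1n+\frac{K\varepsilon_n^4}{S}\Big)\le C\varepsilon_n^2 ,
$$
where we used $n\varepsilon_n^2\ge1/b_n\ge B^8$. ∎

### C.2 Fitting and Selection

Let $\Lambda$ be a bounded kernel of order $\lceil\beta\rceil$ on $[-1,1]$, and let $a=n^{-1/(2\beta+1)}$. For $|x|\le2\sqrt\ell$, define
$$
\hat m_v(x)=\frac1{\mathbb P_n1}\,\mathbb P_n\frac{\Lambda\{(v^\top z-x)/a\}}{a\,\phi(v^\top z)},
$$
clipped to $[e^{-2R},e^{2R}]$. Set $\hat m_v=1$ elsewhere.

**Lemma C.3.** *Let the finite list $\mathcal V$ be independent of the last two batches. With probability $1-o(1)$,*
$$
\|\widehat{\mathrm{RR}}-\mathrm{RR}\|\le C\Big\{\min_{v\in\mathcal V}\mathcal A(v)+\ell\varepsilon_n+(\log|\mathcal V|/n)^{1/2}\Big\}.
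$$

*Proof.* In both batches, $|\mathbb P_n1/\bar\mu-1|\le\ell n^{-1/2}$ with probability $1-o(1)$. Let $v$ minimize $\mathcal A$ over $\mathcal V$, and let $F_*$ be its fit.

Since $m_v(x)=\mathbb E\,m(rx+\sqrt{1-r^2}\,W)$, we have $\|m_v\|_{C^\beta}\le C$. With $\bar\mu$ in place of $\mathbb P_n1$, the unclipped smoother has bias at most $Ca^\beta$. By (S.1), its variance is at most $C/\{na\phi(x)\}$. Integrating against $\phi$ gives mean squared error at most $C\sqrt\ell\,\varepsilon_n^2$. Clipping does not increase the error. Thus $\|F_*-\mathrm{RR}\|\le\mathcal A(v)+C\ell\varepsilon_n$ with probability $1-o(1)$.

Condition on the fits, and let $\varphi=F-F_*$ for a fit $F$. The sum $\xi$ of $\varphi$ over one block satisfies $|\xi|^j\le\|\varphi\|_\infty^{j-2}N^{j-1}\sum\varphi^2$ for $j\ge2$. The Mecke formula gives $\mathbb E|\xi|^j\le j!\,C^j\|\varphi\|^2$.

Put $t=\ell^2+\log|\mathcal V|$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all fits satisfy
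$$
|\mathbb P_n\varphi/\mathbb P_n1-\langle\varphi,\mathrm{RR}\rangle|\le C\{\|\varphi\|(t/n)^{1/2}+t/n\}.
$$
By the selection rule,
$$
\|\widehat{\mathrm{RR}}-\mathrm{RR}\|^2\le\|F_*-\mathrm{RR}\|^2+C\{\|\widehat{\mathrm{RR}}-F_*\|(t/n)^{1/2}+t/n\}.
$$
The triangle inequality turns this into a quadratic inequality, whose solution is the stated bound. ∎

*Proof of Theorem 1.* There are $O(\ell)$ scales and $O(\ell)$ steps per scale, each taking polynomial time.

If $\sigma\ge B^{9\beta}\rho_n$, Lemmas C.2 and C.3 give an error of at most $C\ell\varepsilon_n\le\ell^3T^{-\beta/(2\beta+1)}$. For any $\sigma$, (S.6) and Lemma C.3 give an error of at most $C(\sigma+\ell\varepsilon_n)$. Both claims follow on choosing $C_1$ so that $\sigma_*\ge B^{9\beta+1}\rho_n$ for large $T$. ∎

*Proof of Proposition 2.* Apply Lemma C.3, with $\min_v\mathcal A(v)\le C/T$ and $\log|\mathcal V|\le Cd\ell$. ∎

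## Web Appendix D: Proof of Theorem 2

### D.1 The Hard Models

Let $k$ be the LWE dimension. Put $L_0=\min(L,1)/2$ and $d=\lceil(k+3)L/L_0\rceil$. Let $T$ be a large fixed integer power of $k$, and set
$$
\rho=T^{-\alpha},\qquad\eta=T^{-1/(4\beta+1)},\qquad Q=d^{p+8}/\eta .
$$
Since $\alpha>\beta/(4\beta+1)>1/6$, the power can be chosen so that $d\le T^\epsilon$ and $\eta\le\Delta/4$ for large $k$, and
$$
\rho\,(Qd^3)^\beta\to0,\qquad T(\rho^4d\eta+\rho^6)\to0 . \tag{S.7}
$$

Let $w_0(l)=(L-l)_+^3$. For $1\le q\le k$, let $w_q$ be the cubic B-spline with knots $(q-1)\Delta,\dots,(q+3)\Delta$. These B-splines belong to $\mathcal W_d$ and are supported in $[0,L_0]$. Write $D_q(t)=\int_0^Lw_q(l)X(t-l)\,dl$.

For $s\in\{0,1\}^k$, consider the intensity
$$
\mu(t)=1+\rho\cos\Phi_s(t),\qquad\Phi_s(t)=2\pi Q\Big\{d^3D_0(t)+\sum_{q=1}^ks_qD_q(t)\Big\}.
$$
This is model (1) with $h=0$, with $w$ proportional to $w_0+d^{-3}\sum_qs_qw_q$, and with $f(x)=\log(1+\rho\cos\kappa x)$ for some $\kappa\asymp Qd^3$. Thus $w\ge0$ and $\|w''\|_\infty\le C$. By (S.7), $\|f\|_{C^\beta}\le C\rho\kappa^\beta\le R$ for large $k$.

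These models form $\mathcal F_T$. Since $\operatorname{Var}\Phi_s\to\infty$ uniformly in $s$, we have $\mathbb E\cos\Phi_s\to0$ and $\mathbb E\cos^2\Phi_s\to1/2$. Hence $\sigma=\{2^{-1/2}+o(1)\}\rho$.

Add independent uniform $[0,1)$ variables to all coordinates of the LWE samples, and divide by $P$. This gives pairs $(a_i,y_i)$ with $a_i$ uniform on $[0,1)^k$.

- In the *uniform case*, the $y_i$ are uniform on $[0,1)$ and independent of everything else.
- In the *structured case*, $y_i=a_i^\top s+e_i \bmod 1$. With probability $1-o(1)$, all $|e_i|\le2k^3/P$.

Choose the exponent in Assumption LWE so that $2k^3/P\le\rho T^{-2}$.

### D.2 Embedding the Samples in One Exposure Path

Call a finite set of times *admissible* if two conditions hold. Every interval of length less than one contains at most two of the times. Any two times less than one apart have a difference at distance at least $\eta$ from $\Delta\mathbb Z$.

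The next Lemma adapts the conversion from uniform to Gaussian samples of Gupte et al. (2022), using the sampler of Peikert (2010).

**Lemma D.1.** *Given polynomially many admissible times $t_i$ and independent uniform $a_i$, one can generate in polynomial time an exposure with $QD_q(t_i)=a_{iq}\bmod1$ for all $i$ and $1\le q\le k$. Its law is within total variation $e^{-k}$ of the law in Condition (a).*

*Proof.* Let $\Sigma$ be the covariance matrix of $\{QD_q(t_i)\}_{i,q}$. For a vector $z$, consider $\psi(t)=\sum_{i,q}z_{iq}w_q(t_i-t)$. Its knots are $t_i-j\Delta$, $0\le j\le k+3$, and they lie in $[t_i-1/2,t_i]$. By admissibility, they satisfy the hypotheses of Lemma A.1.

The $j_x$ are $\Delta^{-3}$ times the fourth differences of the zero-padded rows of $z$. Four cumulative sums recover $z$, so $|z|^2\le Cd^8\sum_x j_x^2$. Therefore
$$
\Sigma\succeq cQ^2\eta^2d^{-2p-14}I=cd^2I\succeq kI .
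$$

Draw $\xi'\sim\mathcal N(0,\Sigma-kI)$. Then draw each $\xi_{iq}$ from $a_{iq}+\mathbb Z$, with probabilities proportional to $g_k(\xi_{iq}-\xi'_{iq})$, where $g_k$ is the $\mathcal N(0,k)$ density.

Given $\xi'$, and averaging over the uniform $a_{iq}$, the increments $\xi_{iq}-\xi'_{iq}$ are independent with density $g_k(x)/\sum_{j\in\mathbb Z}g_k(x+j)$. By Poisson summation, the denominator is $1+O(e^{-2\pi^2k})$. So the law of $\xi$ is within $e^{-k}$ of $\mathcal N(0,\Sigma)$.

Finally, draw the required finitely many values and integrals of $X$ from their Gaussian conditional law given $QD_q(t_i)=\xi_{iq}$. ∎

For such an exposure we can compute $\widehat\Phi_i=2\pi\{y_i+Qd^3D_0(t_i)\}$. In the structured case,
$$
\widehat\Phi_i=\Phi_s(t_i)+2\pi e_i\pmod{2\pi}. \tag{S.8}
$$
In the uniform case, the $\widehat\Phi_i$ are independent uniform angles, independent of the exposure and the times.

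### D.3 Discarding Times Is Invisible

Let $\Pi$ be a Poisson process of *candidates* on $[0,T]$, with rate $2\rho$. Define
$$
W_t=[t-1,t)\cap[0,T],\qquad W_t'=\{x\in W_t:\operatorname{dist}(t-x,\Delta\mathbb Z)<\eta\}.
$$
Then $|W'_t|\le Cd\eta$. Call $t$ *blocked* if $\Pi$ has at least two points in $W_t$ or a point in $W_t'$. The unblocked candidates are admissible, and there are at most $3T$ of them.

**Lemma D.2.** *Fix a measurable $g:[0,T]\to[0,1]$. Accept each unblocked candidate $t$ independently with probability $g(t)$. Let $Y$ be the union of the accepted points and an independent Poisson process of rate $1-\rho$. The Kullback–Leibler divergence of the law of $Y$ from the Poisson law with intensity $\mu=1-\rho+2\rho g$ is at most $CT(\rho^4d\eta+\rho^6)$.*

*Proof.* Let $\pi_t$ be the probability that $t$ is blocked, given $Y$ before time $t$. The intensity of $Y$ in its own filtration is the conditional expectation of its intensity given the full history. It therefore equals $\hat\mu(t)=\mu(t)-2\rho g(t)\pi_t$.

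Both $\mu$ and $\hat\mu$ lie in $[1/2,2]$. By the point-process likelihood formula (Brémaud, 1981, Chapters II and VI), the divergence is
$$
\mathbb E\int_0^T\Big(\hat\mu\log\frac{\hat\mu}\mu-\hat\mu+\mu\Big)dt\le\mathbb E\int_0^T\frac{(\hat\mu-\mu)^2}{\mu}\,dt\le8\rho^2\int_0^T\mathbb E\pi_t^2\,dt. \tag{S.9}
$$

Let $\tilde\pi_t$ be the blocking probability given, in addition, $\Pi$ before time $t-1$. By Jensen's inequality, $\mathbb E\pi_t^2\le\mathbb E\tilde\pi_t^2$. Given that part of $\Pi$, everything in $W_t$ is independent of $Y$ before $t-1$.

Suppose $Y$ has $N$ points in $W_t$, of which $N'$ lie in $W_t'$. An explanation of these points consists of a subset $J$ of them that are accepted candidates, and a finite set $J'\subset W_t$ of unaccepted candidates. Its joint density with the observed points is
$$
e^{-(1+\rho)|W_t|}(1-\rho)^{N-|J|}(2\rho)^{|J|+|J'|}
$$
multiplied by the probability of the corresponding acceptance decisions. That probability is at most one, and it equals one when $J=J'=\emptyset$.

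Relative to the empty explanation, $(J,J')$ thus has posterior weight at most $(4\rho)^{|J|+|J'|}$. Sum over $J$ and integrate over unordered $J'$, keeping only the explanations that block $t$. This gives
$$
\tilde\pi_t\le4\rho\,(N'+|W'_t|)+\sum_{j\ge2}\frac{\{4\rho(N+1)\}^j}{j!}.
$$
Since $Y$ is contained in a Poisson process of rate two, $\mathbb E\tilde\pi_t^2\le C(\rho^2d\eta+\rho^4)$. Substituting into (S.9) proves the Lemma. ∎

### D.4 The Reduction

Given the samples $(a_i,y_i)$, generate a dataset as follows.

1. Draw $\Pi$ and keep its unblocked points $t_i$.
2. Generate the exposure by Lemma D.1.
3. Accept $t_i$ with probability $(1+\cos\widehat\Phi_i)/2$.
4. Add an independent Poisson process of rate $1-\rho$.

Consider the structured case, with $s$ fixed. By (S.8), replacing $\widehat\Phi_i$ by $\Phi_s(t_i)$ changes the law by $o(1)$ in total variation. By Lemma D.1, at a further cost $e^{-k}$, the exposure has its true law and is independent of $\Pi$.

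Now apply Lemma D.2 given $X$, with $g=(1+\cos\Phi_s)/2$. By (S.7) and Pinsker's inequality, the dataset is within total variation $o(1)$ of the model in $\mathcal F_T$ indexed by $s$.

In the uniform case, the same argument applies with $g=1/2$. The dataset is then within $o(1)$ of the model $f=h=0$.

*Proof of Theorem 2(i).* A test with both error probabilities at most $1/4$ would distinguish the two cases with advantage $1/2-o(1)$. This contradicts Assumption LWE. ∎

*Proof of Theorem 2(ii).* Run the estimator on the generated dataset, fix its random bits, and clip its output to $[0,3]$. Take $\lceil k\rho^{-2}\rceil$ fresh samples. Embed each in its own exposure history, using Lemma D.1 with a single time. Average $(\widehat{\mathrm{RR}}-1)\cos\widehat\Phi_i$ over these histories.

In the uniform case, each term has mean zero given the fit. In the structured case, if the error is at most $\sigma/2$, each term has mean at least
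$$
\langle\mathrm{RR}-1,\cos\Phi_s\rangle-\frac\sigma2\|\cos\Phi_s\|-o(\rho)=\{1/4+o(1)\}\rho .
$$
Given the fit, the average has standard deviation $O(\rho k^{-1/2})$. Comparing it with $\rho/8$ distinguishes the two cases with advantage $3/4-o(1)$, again a contradiction. ∎

*Proof of Remark 1.* The integer times are admissible with $\eta=\Delta/4$. With this choice, $Q$ is a fixed power of $d$ up to a constant. The first limit in (S.7) then holds for every $\alpha>0$, once $T$ is a large enough power of $k$.

Embed one sample at each integer time, and draw the count with mean $1+\rho\cos\widehat\Phi_i$. No times are discarded. In the structured case, (S.8) shows that these data are within total variation $o(1)$ of the count model. The proof of Theorem 2(ii) now applies unchanged. ∎
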